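\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\def\rf{\par\smallskip\noindent\hangindent\parindent}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\bf A short proof of the coverage formula for confidence
intervals in regression after a preliminary F test}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\bf Abstract}
\end{center}

\noindent In a linear regression with independent normal errors, let $\theta$ be a
specified linear combination of the coefficients. An F test of $s \ge 2$ linear
restrictions selects either the full or the restricted model, and the usual confidence
interval for $\theta$ is then computed from the selected model. Kabaila and Farchione
(2010) expressed the coverage probability of this naive interval through integrals of
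dimension at most four. Their proof rests on the uniform distribution on the unit sphere
in $\mathbb{R}^s$ and on a quoted description of it in $s$-dimensional spherical
coordinates. We give a short, self-contained proof that needs neither. The $s-2$
directions that affect the interval only through a sum of squares are merged into one
chi distributed variable, after which ordinary spherical coordinates in $\mathbb{R}^3$
give the result. The proof includes the two special cases that were stated without
proof. One of these, for $s \ge 3$ and a true null hypothesis, is shown to be false as
printed and is corrected. We also show that a different choice of axes replaces the
quadruple integral by a double integral.

\bigskip

\noindent {\sl Keywords:} coverage probability, naive confidence interval, noncentral
chi squared distribution, preliminary F test.

\section*{1. Introduction}

Let $Y = X\beta + \varepsilon$ be a linear regression in which the known $n \times p$
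matrix $X$ has rank $p < n$, $\varepsilon \sim N(0, \sigma^2 I_n)$, and $\beta$ and
$\sigma > 0$ are unknown. A confidence interval is wanted for $\theta = a^T\beta$, for
a given $a \ne 0$. Put $\tau = C^T\beta - t$, for a given $p \times s$ matrix $C$ of
rank $s \ge 2$ and a given $s$-vector $t$. The hypothesis $H_0: \tau = 0$ is first
subjected to an F test. The {\sl naive} $1-\alpha$ confidence interval for $\theta$ is
the usual interval under the restricted model if $H_0$ is accepted, and the usual
interval under the full model otherwise.

Theorem 1 of Kabaila and Farchione (2010) gives the coverage probability of this
interval as a double integral plus a triple ($s = 2$) or quadruple ($s \ge 3$) integral.
It also shows that $(\beta, \sigma)$ affects this probability through only two scalars.
These authors used the theorem to find a minimum coverage of 0.0846, for nominal coverage
0.95, in an analysis of covariance. Our aim is to prove the theorem more simply.
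All of our comments concern the arXiv text of March 2010. We have not compared it with
the journal version, Kabaila and Farchione (2012).

Section 2 sets out the interval. In Section 3 we state the theorem, together with a
second formula that involves only double integrals. In Section 4 we show that one special
case in the original statement is false, so that our correction to it is necessary.
Section 5 compares our argument with earlier work. The whole proof of the theorem is in
Appendix A, which does not depend on the other appendices.

\section*{2. Definition of the naive confidence interval}

Write $\hat\beta$ for the least squares estimator, and put $m = n-p$,
$\hat\Sigma^2 = \|Y - X\hat\beta\|^2/m$, $\hat\Theta = a^T\hat\beta$ and
$\hat\tau = C^T\hat\beta - t$. Recall that
$\hat\beta \sim N\big(\beta, \sigma^2 (X^TX)^{-1}\big)$ and
$m\hat\Sigma^2/\sigma^2 \sim \chi^2_m$ are independent. Let
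\[
v_{11} = a^T(X^TX)^{-1}a, \qquad v_{21} = C^T(X^TX)^{-1}a, \qquad
V_{22} = C^T(X^TX)^{-1}C .
\]
Least squares under the restriction $\tau = 0$ estimates $\theta$ by
$\Theta^* = \hat\Theta - v_{21}^T V_{22}^{-1}\hat\tau$ and has residual sum of squares
$m\hat\Sigma^2 + \hat\tau^T V_{22}^{-1}\hat\tau$. The preliminary test compares
\[
F = \frac{\hat\tau^T V_{22}^{-1}\hat\tau}{s\,\hat\Sigma^2}
\]
with a given number $\ell > 0$. Let $t(m)$ be the $1-\alpha/2$ quantile of the $t_m$
distribution, where $0 < \alpha < 1$, and let $[x \pm y]$ stand for $[x-y, x+y]$.
The naive confidence interval is
\[
I = \Big[\hat\Theta \pm t(m)\sqrt{v_{11}}\,\hat\Sigma\Big]
\]
when $F > \ell$, and
\[
J = \left[\Theta^* \pm t(m+s)
\sqrt{\frac{m\hat\Sigma^2 + \hat\tau^T V_{22}^{-1}\hat\tau}{m+s}}\,
\sqrt{v_{11} - v_{21}^T V_{22}^{-1} v_{21}}\,\right]
\]
when $F \le \ell$.

\section*{3. Formulas for the coverage probability}

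Let $b = v_{11}^{-1/2} V_{22}^{-1/2} v_{21}$ and $\gamma = V_{22}^{-1/2}\tau/\sigma$,
and put
\[
\rho = \|b\|, \qquad \lambda = \|\gamma\|, \qquad \psi = \frac{b^T\gamma}{\rho\lambda},
\]
with $\psi = 1$ if $\rho\lambda = 0$. The nonnegative definite matrix
$[a \ C]^T (X^TX)^{-1} [a \ C]$ has determinant $v_{11}(1-\rho^2)\det V_{22}$. Hence
$\rho \le 1$, with equality exactly when $a$ lies in the column space of $C$.
Kabaila and Farchione exclude such vectors $a$ and take $\rho > 0$. We allow every
$\rho \in [0,1]$, reading $N(0,0)$ as a point mass at 0.

For $Z \sim N(0, 1-\rho^2)$, let
\begin{align*}
i(x,w) &= P\big(|Z - x| \le t(m)\,w\big), \\
j(x,q,w) &= P\left(|Z - x| \le t(m+s)\sqrt{\frac{mw^2+q}{m+s}}\sqrt{1-\rho^2}\right).
\end{align*}
Both are even functions of $x$. We write $f_W$ for the density of
$W = \hat\Sigma/\sigma$, and $f_Q$ for the noncentral $\chi^2_s$ density with
noncentrality parameter $\lambda^2$. The $\chi_\nu$ distribution, which is that of the
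square root of a $\chi^2_\nu$ variable, has density proportional to
$r^{\nu-1}e^{-r^2/2}$ on $r > 0$. We write $f_R$ for this density when $\nu = s$.
For $s \ge 3$, we also use the probability densities
\[
f_{T_1}(t_1) = \frac{\pi\sin^{s-2}(\pi t_1)}{B\big(\frac12, \frac{s-1}{2}\big)}, \qquad
f_{T_2}(t_2) = \frac{\pi\sin^{s-3}(\pi t_2)}{B\big(\frac12, \frac{s-2}{2}\big)}
\]
on $[0,1]$, where $B$ is the beta function. Finally, let
\begin{align*}
k &= \begin{cases}
\psi\cos(2\pi t_1) + \sqrt{1-\psi^2}\,\sin(2\pi t_1) & \text{for } s = 2, \\
\psi\cos(\pi t_1) + \sqrt{1-\psi^2}\,\sin(\pi t_1)\cos(2\pi t_2) & \text{for } s = 3, \\
\psi\cos(\pi t_1) + \sqrt{1-\psi^2}\,\sin(\pi t_1)\cos(\pi t_2) & \text{for } s \ge 4,
\end{cases} \\
d &= \begin{cases}
\lambda^2 + 2\lambda r\cos(2\pi t_1) + r^2 & \text{for } s = 2, \\
\lambda^2 + 2\lambda r\cos(\pi t_1) + r^2 & \text{for } s \ge 3,
\end{cases}
\end{align*}
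and $u = \sqrt{d/(s\ell)}$. Apart from the correction described in Section 4, the
following result contains every assertion of Theorem 1 of Kabaila and Farchione (2010).

\begin{theorem}
The naive interval covers $\theta$ with probability
$P(\theta \in I, F > \ell) + P(\theta \in J, F \le \ell)$, where
\begin{equation}
\label{eq:J}
P(\theta \in J, F \le \ell) = \int_0^\infty\!\!\int_0^{s\ell w^2}
j(\rho\lambda\psi, q, w)\, f_Q(q)\, f_W(w)\, dq\, dw .
\end{equation}
If $s = 2$ then $P(\theta \in I, F > \ell)$ equals
\begin{equation}
\label{eq:two}
\int_0^1\!\!\int_0^\infty\!\!\int_0^u
i(-\rho r k, w)\, f_W(w)\, f_R(r)\, dw\, dr\, dt_1 .
\end{equation}
If $s \ge 3$ then it equals
\begin{equation}
\label{eq:four}
\int_0^1\!\!\int_0^1\!\!\int_0^\infty\!\!\int_0^u
i(-\rho r k, w)\, f_W(w)\, f_R(r)\, f_{T_1}(t_1)\, f_{T_2}(t_2)\,
dw\, dr\, dt_1\, dt_2 ,
\end{equation}
and for $\psi \in \{-1, 1\}$ this reduces to
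\begin{equation}
\label{eq:three}
\int_0^1\!\!\int_0^\infty\!\!\int_0^u
i\big(-\rho r\cos(\pi t_1), w\big)\, f_W(w)\, f_R(r)\, f_{T_1}(t_1)\,
dw\, dr\, dt_1 .
\end{equation}
In particular, for $s \ge 3$ and $\lambda = 0$ it equals \eqref{eq:three} with
$u = r/\sqrt{s\ell}$. Consequently, once $\rho$, $m$, $s$, $\ell$ and $\alpha$ are
fixed, the coverage probability depends only on $(\lambda, \psi)$.
\end{theorem}

\noindent We prove this in Appendix A. It follows that, for fixed $m$, $s$, $\ell$ and
$\alpha$, the infimum of the coverage probability is determined by $\rho$. This is
Corollary 1 of Kabaila and Farchione (2010).

The angles in Theorem 1 are measured from axes of which the first points along $\gamma$.
If the first axis points along $b$ instead, then no angles are needed and all values of
$s$ are treated alike. Let $\phi$ be the $N(0,1)$ density, and let $K$ be the noncentral
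$\chi^2_{s-1}$ distribution function with noncentrality parameter $\lambda^2(1-\psi^2)$.

\begin{theorem}
For every $s \ge 2$, $P(\theta \in I, F > \ell)$ equals
\begin{equation}
\label{eq:double}
1 - \alpha - \int_0^\infty\!\!\int_{-w\sqrt{s\ell}}^{w\sqrt{s\ell}}
i\big(\rho(h - \lambda\psi), w\big)\, K(s\ell w^2 - h^2)\,
\phi(h - \lambda\psi)\, f_W(w)\, dh\, dw .
\end{equation}
\end{theorem}

\noindent We prove this in Appendix B. The function $K$, like the normal distribution
function through which $i$ and $j$ are evaluated, is a standard part of statistical
software. So \eqref{eq:J} and \eqref{eq:double} reduce the computation of the coverage
probability to two double integrals.

\section*{4. Application to the case of a true null hypothesis}

For $s \ge 3$ and $\lambda = 0$, Kabaila and Farchione (2010) state, with the proof
omitted, that $P(\theta \in I, F > \ell)$ is
\begin{equation}
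\label{eq:printed}
\int_0^1\!\!\int_0^\infty\!\!\int_0^{r/\sqrt{s\ell}}
i\big(-\rho r\cos(2\pi t_1), w\big)\, f_W(w)\, f_R(r)\, dw\, dr\, dt_1 .
\end{equation}
Here the angle has the uniform distribution that is appropriate to $s = 2$, whereas
\eqref{eq:three} gives it the density $f_{T_1}$. The next result, proved in Appendix C,
shows that the two expressions disagree.

\begin{proposition}
If $s \ge 3$, $\lambda = 0$ and $0 < \rho < 1$, then \eqref{eq:printed} is strictly less
than $P(\theta \in I, F > \ell)$.
\end{proposition}

\noindent The error does not affect the other formulas in the original theorem.
The large sample counterpart of this case, formula (8) of Kabaila and Kuveke (2017),
already has the correct weight $f_{T_1}$.

\section*{5. Discussion}

The closest earlier argument is Appendix A of Kabaila and Farchione (2010). Kabaila and
Kuveke (2017) apply the same method to a large sample problem, and we know of no other
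proof. That method starts from an integral over $\mathbb{R}^s \times (0,\infty)$.
It factorizes a normal $s$-vector into its length and an independent direction that is
uniform on the unit sphere, and uses the invariance of this uniform distribution.
It then takes the joint distribution of two coordinates of the direction from the
treatment of $s$-dimensional spherical coordinates by Fang and Wang (1994).
The term involving $J$ is dealt with separately.

Our proof is simpler because the dimension is reduced {\sl before} any angle is
introduced. The length--direction factorization, the uniform distribution on the sphere
and the result of Fang and Wang all drop out. In their place, the familiar Jacobian of
spherical coordinates in $\mathbb{R}^3$ produces $f_R$, $f_{T_1}$, $f_{T_2}$ and the
required independence in one line. Also, both terms of the coverage probability are read
from a single representation, and the special cases are instances of \eqref{eq:four}.
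Only elementary properties of the normal and chi squared distributions are used.

The separate devices are not new. The standardization, the use of an independent normal
variable $Z$ for the term involving $J$, and the axes in Part 2 of Appendix A follow
Kabaila and Farchione (2010). Merging normal coordinates into a chi variable, and
splitting one coordinate off a noncentral chi squared variable, are classical. The
factorization \eqref{eq:factor} below is a trigonometric form of the well-known relation
between gamma and beta variables. The subtraction from $1-\alpha$ in Theorem 2 is used by
Kabaila and Kuveke (2017), among others, but we have not seen the formula
\eqref{eq:double} elsewhere.

\section*{Appendix A: Proof of Theorem 1}

\noindent {\bf Part 1: a representation of both terms}

\smallskip

\noindent Let $G = (\hat\Theta - \theta)/(\sigma\sqrt{v_{11}})$,
$\xi = V_{22}^{-1/2}(\hat\tau - \tau)/\sigma$ and $Z = G - b^T\xi$. These are jointly
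normal functions of $\hat\beta$, with $G \sim N(0,1)$, $\xi \sim N(0, I_s)$ and
$E(G\xi) = b$. Thus $E(Z\xi) = 0$ and $Z \sim N(0, 1-\rho^2)$, and $Z$, $\xi$ and $W$ are
independent. The variable $Q = \|\xi + \gamma\|^2 = \hat\tau^T V_{22}^{-1}\hat\tau/\sigma^2$
has density $f_Q$. By the definitions in Section 2,
\[
\frac{\hat\Theta - \theta}{\sigma\sqrt{v_{11}}} = Z + b^T\xi, \qquad
\frac{\Theta^* - \theta}{\sigma\sqrt{v_{11}}} = G - b^T(\xi + \gamma) = Z - \rho\lambda\psi,
\qquad F = \frac{Q}{sW^2} .
\]
So $F$ is determined by $(\xi, W)$, and
\begin{equation}
\label{eq:cond}
P(\theta \in I \mid \xi, W) = i(-b^T\xi, W), \qquad
P(\theta \in J \mid \xi, W) = j(\rho\lambda\psi, Q, W) .
\end{equation}
Integrating the second of these over $\{Q \le s\ell W^2\}$ gives \eqref{eq:J}.
Integrating the first over the complementary event gives
\begin{equation}
\label{eq:mean}
P(\theta \in I, F > \ell) = E\int_0^{\sqrt{Q/(s\ell)}} i(-b^T\xi, w)\, f_W(w)\, dw .
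\end{equation}

\medskip

\noindent {\bf Part 2: evaluation of the expectation}

\smallskip

\noindent Choose an orthonormal basis $e_1, \ldots, e_s$ with $\gamma = \lambda e_1$ and
$b = \rho\big(\psi e_1 + \sqrt{1-\psi^2}\, e_2\big)$. The convention $\psi = 1$ makes this
possible also when $\rho\lambda = 0$. The coordinates $\xi_1, \ldots, \xi_s$ of $\xi$ in
this basis are independent $N(0,1)$ variables. With $R = \|\xi\|$,
\begin{equation}
\label{eq:coord}
b^T\xi = \rho\big(\psi\xi_1 + \sqrt{1-\psi^2}\,\xi_2\big), \qquad
Q = \lambda^2 + 2\lambda\xi_1 + R^2 .
\end{equation}

For $s = 2$, write $(\xi_1, \xi_2) = R\big(\cos(2\pi T_1), \sin(2\pi T_1)\big)$.
The Jacobian is $2\pi r$, so $(R, T_1)$ has density $re^{-r^2/2} = f_R(r)$ on
$(0,\infty) \times (0,1)$. By \eqref{eq:coord}, the expectation \eqref{eq:mean} is then
\eqref{eq:two}.

For $s \ge 3$, merge the remaining coordinates into
$S = (\xi_3^2 + \cdots + \xi_s^2)^{1/2} \sim \chi_{s-2}$. The point $(\xi_1, \xi_2, S)$ of
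$\mathbb{R}^3$ has length $R$, and its density on the half-space $z > 0$ is proportional
to $z^{s-3}e^{-(x^2+y^2+z^2)/2}$. Give it spherical coordinates:
\[
(\xi_1, \xi_2, S) = R\big(\cos(\pi T_1),\ \sin(\pi T_1)\cos(\pi T_2),\
\sin(\pi T_1)\sin(\pi T_2)\big) .
\]
These map $(0,\infty) \times (0,1)^2$ one-to-one onto the half-space, with Jacobian
$\pi^2 r^2\sin(\pi t_1)$. The density of $(R, T_1, T_2)$ is therefore proportional to
\begin{equation}
\label{eq:factor}
r^{s-1}e^{-r^2/2}\,\sin^{s-2}(\pi t_1)\,\sin^{s-3}(\pi t_2),
\end{equation}
and so it equals $f_R(r) f_{T_1}(t_1) f_{T_2}(t_2)$. By \eqref{eq:coord}, the expectation
\eqref{eq:mean} is then \eqref{eq:four}. This includes $s = 3$, because $T_2$ is then
uniform, so that $\cos(\pi T_2)$ and $\cos(2\pi T_2)$ have the same distribution.

If $\psi = \pm 1$ then $k = \pm\cos(\pi t_1)$ in \eqref{eq:four}. Since $i$ is even in its
first argument, integrating out $t_2$ leaves \eqref{eq:three}. If $\lambda = 0$ then
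$\psi = 1$ and $u = r/\sqrt{s\ell}$. Lastly, the formulas contain no parameters other than
$\rho$, $m$, $s$, $\ell$, $\alpha$, $\lambda$ and $\psi$. \hfill $\square$

\section*{Appendix B: Proof of Theorem 2}

Choose a unit vector $e$ with $b = \rho e$ and $e^T\gamma = \lambda\psi$, and let
$H = e^T(\xi + \gamma) \sim N(\lambda\psi, 1)$. Then $b^T\xi = \rho(H - \lambda\psi)$ and
$Q = H^2 + Q'$, where $Q'$ is the squared length of the component of $\xi + \gamma$
orthogonal to $e$. The mean of this component has squared length $\lambda^2(1-\psi^2)$.
So $Q'$ has distribution function $K$, and $H$, $Q'$ and $W$ are independent.
Now $F \le \ell$ if and only if $Q' \le s\ell W^2 - H^2$. By \eqref{eq:cond} and the
evenness of $i$,
\[
P(\theta \in I, F \le \ell)
= E\Big(i\big(\rho(H - \lambda\psi), W\big)\, K(s\ell W^2 - H^2)\Big) .
\]
As $K$ vanishes on $(-\infty, 0]$, this is the double integral in \eqref{eq:double}.
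Subtracting it from $P(\theta \in I) = 1-\alpha$ completes the proof. \hfill $\square$

\section*{Appendix C: Proof of Proposition 1}

Since $\rho < 1$, $Z$ has a centred normal density $f_Z$. For $x > 0$ and $w > 0$,
\[
\frac{\partial}{\partial x}\, i(x,w) = f_Z\big(x + t(m)w\big) - f_Z\big(x - t(m)w\big) < 0 .
\]
Thus $i(x,w)$ is strictly decreasing in $|x|$. Since $\rho > 0$, it follows that
\[
g(y) = \int_0^\infty\!\!\int_0^{r/\sqrt{s\ell}}
i\big(-\rho r\cos(\pi y), w\big)\, f_W(w)\, f_R(r)\, dw\, dr \qquad (0 \le y \le 1)
\]
is a strictly increasing function of $\sin(\pi y)$. The same is true of $f_{T_1}(y)$,
because $s \ge 3$. By Theorem 1,
$P(\theta \in I, F > \ell) = \int_0^1 g(y) f_{T_1}(y)\, dy$. On the other hand,
\eqref{eq:printed} equals $\int_0^1 g(y)\, dy$, because $\cos(2\pi U)$ and $\cos(\pi U)$
have the same distribution for $U$ uniform on $(0,1)$. As in the usual proof of
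Chebyshev's integral inequality, the first of these integrals minus the second is
\[
\frac12\int_0^1\!\!\int_0^1 \big(g(x) - g(y)\big)\big(f_{T_1}(x) - f_{T_1}(y)\big)\, dx\, dy .
\]
The integrand is positive except on the null set where $\sin(\pi x) = \sin(\pi y)$, so
the difference is positive. \hfill $\square$

\section*{References}

\rf Fang, K.-T., Wang, Y.: Number-theoretic Methods in Statistics. Chapman \& Hall,
London (1994)

\rf Kabaila, P., Farchione, D.: The coverage probability of confidence intervals in
regression after a preliminary F test. arXiv:1003.2439 (2010)

\rf Kabaila, P., Farchione, D.: The minimum coverage probability of confidence intervals
in regression after a preliminary F test. Journal of Statistical Planning and Inference
142, 956--964 (2012)

\rf Kabaila, P., Kuveke, R.E.H.: The large sample coverage probability of confidence
intervals in general regression models after a preliminary hypothesis test.
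arXiv:1709.08293 (2017)

\end{document}
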